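# Meta-Reward-Net Is an Accelerated Method: Global Linear Convergence and a Sharp Step-Size Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-Reward-Net (MRN) learns a reward from preferences by differentiating through a single critic update. Its existing guarantee is an $O(1/\sqrt T)$ bound on the smallest squared meta-gradient, which does not imply that the bi-level problem is solved. We show that with linear function approximation, MRN is Nesterov's accelerated method perturbed by the motion of the target network. Using this identity, we prove that the last iterate converges to a **global** bi-level optimum at the rate $\exp(-\Omega(T/\sqrt\kappa))$, where $\kappa$ is the condition number of the preference loss. The dependence on $\kappa$ is optimal. We also determine the admissible step sizes. For critic step $\alpha$ and target rate $\omega\ge\alpha$, the reward step $\beta$ should satisfy
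$$\min\{1/\alpha,\ \omega^2/\alpha^2\}\ \lesssim\ \beta\ \lesssim\ 1/\alpha^2,$$
and a four-state example shows that both ends are sharp up to constants. Linear convergence extends locally to smooth networks under a rank condition, globally to lazy networks, and to growing mini-batches.

## 1 Introduction

Preference-based reinforcement learning replaces a hand-written reward with one learned from comparisons [2]. Meta-Reward-Net, introduced by Liu, Bai, Du and Yang [1], trains the reward so that the resulting Q-function agrees with those comparisons. This is a bi-level problem. MRN approaches it cheaply: it takes one tentative critic step and differentiates the preference loss through that step.

Theorem 1 of [1] bounds the smallest squared norm of this meta-gradient by $O(1/\sqrt T)$, using a critic step $\alpha=c_1/T$. However, the meta-gradient is proportional to $\alpha$. Under the gradient bounds used in [1], its squared norm is $O(T^{-2})$ even if the reward is never updated. The theorem therefore leaves open whether MRN solves its bi-level problem. Later theory does not settle this, because the sharp general bounds for one-step differentiation contain an error that does not vanish [7, 8].

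We take a different route and never compare the meta-gradient with the true hypergradient. Instead, we observe that the Bellman residual acts as the velocity of a momentum method. The tentative critic step is Nesterov's extrapolation, and the reward step is the gradient correction. Bootstrapping can add energy to this system. A sufficiently *large* reward step removes it faster than it arrives.

Our contributions are as follows. First, for linear and tabular models we prove last-iterate linear convergence to a global optimum, with off-policy data and without Bellman completeness (Theorems 1 and 2). Second, we extend linear convergence to nonlinear networks and sampled gradients (Theorem 3). Third, we prove that neither the step-size window nor the $\sqrt\kappa$ dependence can be improved (Theorems 4 and 5).

## 2 Related Work

**Preference-based Reinforcement Learning.** MRN builds on PEBBLE [3] and soft actor-critic [4], and its convergence proof follows that of Meta-Weight-Net [5]. Inverse Preference Learning [17] eliminates the reward model by inverting the Bellman operator. That idea would also solve our linear problem, by a different algorithm. Like the theorem in [1], our results concern the MRN iteration itself.

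**Bi-level Optimization.** Ji et al. [7] proved that single-loop unrolled differentiation has a non-vanishing worst-case error, and Zhou et al. [8] obtained the matching upper bound. The closest positive result is due to Shaban et al. [6]. Under rank and non-interference conditions, they show that one-step back-propagation reaches stationarity asymptotically, provided a locally strongly convex inner problem is run for sufficiently many steps per outer update. Jacobian-free analyses similarly establish a descent direction, using a contractive inner map [11]. We use one inner step, and the inner iteration may be unstable on its own.

Linear rates are known for methods that solve or track an adjoint equation [9, 10], with acceleration obtained in [10] by adding momentum explicitly. MRN has neither an adjoint variable nor an explicit momentum term. Vicol et al. [12] study the implicit bias of warm starts.

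**Bi-level Reinforcement Learning.** Recent methods [13–16] treat more general outer objectives and guarantee stationarity at sublinear rates. For example, [15] reaches squared gradient norm $\epsilon$, up to approximation errors, with $O(\epsilon^{-1})$ iterations and $\tilde O(\epsilon^{-2})$ samples. For the MRN objective under our assumptions, we reach global optimality gap $\epsilon$ with $O(\log(1/\epsilon))$ iterations and $\tilde O(\epsilon^{-1})$ samples.

**Proof Techniques.** We use the three-sequence view of Nesterov's method [18, 19] and the known damping effect of its extrapolation [20]. Treating the unobserved directions separately follows the zero-dynamics idea from control [21]. Their contraction is the familiar one for state aggregation [22].

## 3 Preliminaries

**Preference-based Reinforcement Learning.** Consider a Markov decision process with state space $\mathcal S$, finite action space $\mathcal A$ and discount $\gamma\in[0,1)$. The preference data $\mathcal D$ is a finitely supported distribution. Each item contains the initial pairs $(s^0,a^0),(s^1,a^1)$ of two segments and a label $y\in\{0,\frac12,1\}$. The outer loss $\mathcal L_{\rm meta}$ of [1] is
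$$L(\theta)=\mathbb E_{\mathcal D}\big[\log(1+e^{\Delta_\theta})-y\Delta_\theta\big],\qquad \Delta_\theta=Q_\theta(s^0,a^0)-Q_\theta(s^1,a^1).$$

**Soft Actor-Critic.** For a temperature $\tau>0$, let $V_\theta(s)=\tau\log\sum_a e^{Q_\theta(s,a)/\tau}$. For $\tau=0$, let $V_\theta(s)=\max_aQ_\theta(s,a)$. Given a replay distribution $\mathcal B$ and target parameters $\bar\theta$, the inner loss is
$$J_Q(\theta,\psi,\bar\theta)=\tfrac12\mathbb E_{\mathcal B}\big[(Q_\theta(s,a)-\hat r_\psi(s,a)-\gamma V_{\bar\theta}(s'))^2\big].$$
The symbol $\nabla_\theta J_Q$ always refers to the first argument. The actor is the Boltzmann policy of the target network.

**Linear Models.** Except in Theorem 3(a,b), we take $Q_\theta=\varphi^\top\theta$ and $\hat r_\psi=\varphi^\top\psi$. Here $\varphi:\mathcal S\times\mathcal A\to\mathbb R^d$ is bounded, and $\Sigma=\mathbb E_{\mathcal B}[\varphi\varphi^\top]$ satisfies $\sigma I\preceq\Sigma\preceq I$ with $\sigma>0$. One-hot features give the tabular model. Then
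$$\nabla_\theta J_Q=\Sigma\big(\theta-\psi-w(\bar\theta)\big),\qquad w(\theta)=\gamma\Sigma^{-1}\mathbb E_{\mathcal B}[\varphi(s,a)V_\theta(s')].\tag{1}$$
The map $w$ is Lipschitz, with some constant $\Lambda\ge1$. We do not require it to be a contraction.

## 4 Meta-Reward-Net as an Accelerated Method

### 4.1 The Objective

The bi-level problem is
$$\min_{\psi,\theta}\ L(\theta)\qquad\text{s.t.}\qquad\nabla_\theta J_Q(\theta,\psi,\theta)=0.\tag{2}$$
For linear models, the constraint is the projected Bellman equation $\theta=\psi+w(\theta)$. It is nonlinear, and it is nonsmooth when $\tau=0$.

Let $N_0=\{\theta:\Delta_\theta=0\text{ on the support of }\mathcal D\}$. We exclude the trivial case $N_0=\mathbb R^d$.

**Assumption 1.** $L$ attains its minimum $L^*$.

**Assumption 2.** Either (i) $Q_\theta$ is a constant function for every $\theta\in N_0$, or (ii) the model is tabular.

Assumption 1 holds, for example, if every compared pair has mean label in $(0,1)$. Case (i) says that the comparisons identify the critic up to a constant. Case (ii) allows any comparison graph, however sparse.

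### 4.2 Bi-level Optimization

As in the analysis of [1], the data are fixed, the reward is updated at every iteration, and the auxiliary supervised loss is omitted. We additionally account for the moving target network.

**Pseudo Updating.**
$$\hat\theta_k(\psi)=\theta_k-\alpha\nabla_\theta J_Q(\theta_k,\psi,\bar\theta_k).$$

**Outer Loop.**
$$g_k^{\rm meta}=\nabla_\psi L(\hat\theta_k(\psi))\big|_{\psi_k},\qquad\psi_{k+1}=\psi_k-\beta g_k^{\rm meta}.$$

**Inner Loop.**
$$\theta_{k+1}=\hat\theta_k(\psi_{k+1}),\qquad\bar\theta_{k+1}=(1-\omega)\bar\theta_k+\omega\theta_{k+1}.$$

Write $z_k=(\theta_k,\psi_k,\bar\theta_k)$, and denote one iteration by $z_{k+1}=\mathcal F(z_k)$.

**The Momentum Form.** Define
$$x=\Sigma^{-1}\theta,\quad\bar x=\Sigma^{-1}\bar\theta,\quad f(x)=L(\Sigma x)-L^*,\quad h(x)=w(\Sigma x),\quad\eta=\alpha^2\beta,$$
and let $v_k=\alpha(\psi_k+w(\bar\theta_k)-\theta_k)$ be the scaled Bellman residual. Appendix A shows that
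$$\begin{aligned}x_{k+1}&=x_k+v_k-\eta\nabla f(x_k+v_k),\\ v_{k+1}&=(I-\alpha\Sigma)(x_{k+1}-x_k)+\alpha\big(h(\bar x_{k+1})-h(\bar x_k)\big).\end{aligned}\tag{3}$$
Without its last term, (3) is Nesterov's method with step $\eta$ and momentum matrix $I-\alpha\Sigma$.

### 4.3 Algorithm Convergence

Let $N=\Sigma^{-1}N_0$. The function $f$ is constant along $N$ and has positive definite Hessian on $N^\perp$. By Assumption 1, it has a unique minimizer and compact sublevel sets in $N^\perp$.

Lemma 1 shows that exactly one global solution $(\theta^*,\psi^*)$ of (2) satisfies $\psi^*-\psi_0\perp N$. Put $z^*=(\theta^*,\psi^*,\theta^*)$, and fix $R>0$ with
$$R\ge\mathcal R(z_0):=\|\Sigma^{-1}(\theta_0-\theta^*)\|+\|\psi_0+w(\bar\theta_0)-\theta_0\|+\alpha^{-1}\|\Sigma^{-1}(\theta_0-\bar\theta_0)\|.$$
The last term vanishes under the usual initialization $\bar\theta_0=\theta_0$.

Let $\ell$ be a Lipschitz constant of $\nabla f$. Let $\mu\in(0,\ell]$ be a strong convexity constant of $f$ on $N^\perp\cap\{f\le2\ell R^2\}$, which exists by compactness. Put $\chi=1$ in case (i) and $\chi=\sqrt d/\sigma$ in case (ii), and define
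$$\kappa=\frac\ell\mu,\qquad H=\frac{8\chi\Lambda}{\sigma(1-\gamma)},\qquad C_0=\Big(\frac{864\Lambda H}{\sigma}\Big)^2,\qquad\beta_*=\min\Big\{\frac1\alpha,\frac{\omega^2}{\alpha^2}\Big\}.$$

**Theorem 1 (Outer level).** *Let Assumptions 1 and 2 hold, let $0<\alpha\le\omega\le1$, and suppose that*
$$\frac{C_0}{\mu}\,\beta_*\ \le\ \beta\ \le\ \frac1{2\ell\alpha^2}.\tag{4}$$
*Put $\lambda=1-\alpha\sigma(1-\gamma)/72$. Then for every $T\ge0$,*
$$L(\theta_T)-L^*\le\ell R^2\lambda^{2T},\qquad\|\alpha^{-1}g_T^{\rm meta}\|^2\le4\ell^2R^2\lambda^{2T}.$$
*In particular, if $\bar\theta_0=\theta_0$, the choice $\alpha=\omega=(2C_0\kappa)^{-1/2}$ and $\beta=C_0/\mu$ gives*
$$L(\theta_T)-L^*\le\ell R^2\exp\Big(-\frac{\sigma(1-\gamma)}{36\sqrt{2C_0}}\cdot\frac T{\sqrt\kappa}\Big).$$

**Theorem 2 (Inner level and iterates).** *With the same hypotheses,*
$$\max\big\{\|z_T-z^*\|,\ \|\nabla_\theta J_Q(\theta_T,\psi_{T+1},\bar\theta_T)\|\big\}\le3\sqrt{\ell\beta}\,R\lambda^T.$$

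Theorem 2 of [1] asserts only that the inner gradient tends to zero. The bound above gives a rate and also controls the learned reward.

For instance, in the tabular case let $\Phi(\psi)$ be the outer loss of the exact soft-optimal Q-function for the reward $\psi$. That Q-function is $(1-\gamma)^{-1}$-Lipschitz in $\psi$ in the maximum norm, and the logistic loss has curvature at most $1/4$. Hence
$$\Phi(\psi_T)-\min\Phi\le\frac{\|\psi_T-\psi^*\|^2}{2(1-\gamma)^2}=O(\lambda^{2T}).$$

**Theorem 3 (Networks and mini-batches).**

*(a) **Smooth networks.** Let $Q_\theta$ and $\hat r_\psi$ be $C^2$ in their parameters, with possibly different architectures. Let $\tau>0$ and let $\mathcal B$ have finite support. Suppose $(\theta^*,\psi^*)$ is feasible for (2), $\nabla L(\theta^*)=0$, $\nabla^2L(\theta^*)\succ0$, and $B=\mathbb E_{\mathcal B}[\nabla_\theta Q_{\theta^*}\nabla_\psi\hat r_{\psi^*}^\top]$ has full row rank. Then there are $c,C>0$ with the following property. If $\alpha\le\omega\le1$ and $C/\alpha\le\beta\le c/\alpha^2$, then MRN started sufficiently near $(\theta^*,\psi^*,\theta^*)$ converges linearly to a feasible point with critic $\theta^*$.*

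*(b) **Lazy networks.** Let $|\mathcal S\times\mathcal A|=d$ and $K\succ0$. Suppose the linear model with feature matrix $K^{1/2}$ satisfies the hypotheses of Theorem 1 with $\bar\theta_0=\theta_0$. Then there are $\varepsilon,R_0>0$, independent of network size, with the following property. Let two $C^1$ networks have the same initial outputs as this model, with the target initialized to the critic. Suppose that within distance $R_0$ of initialization, their Jacobians are $\varepsilon$-close to fixed matrices $J_1,J_2$ with $J_iJ_i^\top=K$. Then their outputs converge linearly to a global solution of the tabular problem (2).*

*(c) **Mini-batches.** Under the hypotheses of Theorem 1, there are $C>0$ and $\lambda_1<1$ with the following property. Fix $\delta\in(0,1)$, and let iteration $k$ use fresh independent batches of $\lceil C\lambda_1^{-2k}\log((k+2)/\delta)\rceil$ transitions and preferences. With probability at least $1-\delta$, we have $L(\theta_k)-L^*\le C\lambda_1^{2k}$ for all $k$. Thus optimality gap $\epsilon$ costs $\tilde O(1/\epsilon)$ samples.*

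The proofs are in Appendix B.

## 5 Lower Bounds

### 5.1 Setup

Our test instance has one action, $\gamma=\frac12$, and four states with features
$$\varphi(s_0)=0,\quad\varphi(s_1)=\sqrt2(1,0),\quad\varphi(s_2)=\sqrt2(0,1),\quad\varphi(s_3)=16\sqrt2(0,1).$$
State $s_1$ moves to $s_3$, and every other state moves to $s_0$. Replay is uniform on $\{s_1,s_2\}$. The three pairs in $\{s_0,s_1,s_2\}$ are compared with equal weight, and all labels are ties. Then $\Sigma=I$, $N=\{0\}$, $z^*=0$, and
$$w(\theta)=\mathsf W\theta,\qquad\mathsf W=\begin{pmatrix}0&8\\0&0\end{pmatrix},\qquad\mathsf H:=\nabla^2L(0)=\frac16\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$
The instance is benign. Every reward in the model has an exactly representable Q-function, and the hyper-objective $L((I+\mathsf W)\psi)$ is strictly convex.

### 5.2 Results

**Theorem 4 (The window is sharp).** *On this instance, let $0<\alpha\le\omega<1$ and $\alpha\le\frac12$. Suppose that $\beta\le\beta_*/4$ or $\beta\ge34/\alpha^2$, with $\beta>0$. Then for Lebesgue-almost every $z_0$, neither $L(\theta_k)\to L^*$ nor $g_k^{\rm meta}\to0$.*

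For fixed $\omega<1$ and large $T$, the step sizes $\alpha=c_1/T$ and $\beta=c_2/\sqrt T$ of [1] lie in this unstable region.

**Theorem 5 (The rate is optimal).** *For all $\kappa_0>1$ and $T\ge1$, there is an instance with $\gamma=0$, $\Sigma=I$, $N=\{0\}$, $z_0=0$ and $\kappa\le2\kappa_0$ on which the following holds. Every sequence with $\theta_0=0$ and $\theta_{k+1}\in\operatorname{span}\{\nabla L(\theta_j):j\le k\}$ satisfies*
$$\|\theta_T-\theta^*\|^2\ge\frac12\Big(\frac{\sqrt{\kappa_0}-1}{\sqrt{\kappa_0}+1}\Big)^{2T}\|\theta^*\|^2.$$

On these instances the inner solution is $\theta=\psi$, so the bound also covers span methods with exact hypergradients. Moreover, $C_0$ is an absolute constant. Theorem 2 then reaches relative distance $\epsilon$ in $O(\sqrt\kappa\log(\kappa/\epsilon))$ iterations, which matches the lower bound for $\epsilon\le1/\kappa$. Both theorems are proved in Appendix C.

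### 5.3 Ablation Study

**Expressiveness of the Reward.** Smoothness alone cannot give convergence to a solution of (2). In the instance of Section 5.1, let the reward use only the second feature. Perturb the mean labels so that the minimizer of $L$ is off the feasible line $\theta^{(1)}=8\theta^{(2)}$.

A fixed point of MRN lies on this line and has $\partial_2L=0$. A stationary point of the hyper-objective has $8\partial_1L+\partial_2L=0$. Together these would force $\nabla L=0$, which is impossible on the line. So for all positive step sizes, no fixed point of MRN is stationary.

## 6 Conclusion

One-step reward learning is a momentum method whose velocity is the Bellman residual. Inside the window (4), MRN reaches a global optimum at a linear rate, and with tuned steps its dependence on $\kappa$ is optimal. Outside a constant-factor enlargement of the window, it can fail on a convex four-state problem.

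**Limitations.** Our structural assumptions are stronger than the smoothness assumptions of [1], although Section 5.3 shows that some strengthening is necessary. For general networks our result is local. The constant $\mu$, and hence the admissible step sizes, depends on the initial distance. We have not optimized $C_0$. Separable preferences, changing replay distributions and the auxiliary loss are not covered.

## References

[1] R. Liu, F. Bai, Y. Du, Y. Yang. Meta-Reward-Net: Implicitly differentiable reward learning for preference-based reinforcement learning. NeurIPS, 2022.

[2] P. Christiano et al. Deep reinforcement learning from human preferences. NeurIPS, 2017.

[3] K. Lee, L. Smith, P. Abbeel. PEBBLE. ICML, 2021.

[4] T. Haarnoja, A. Zhou, P. Abbeel, S. Levine. Soft actor-critic. ICML, 2018.

[5] J. Shu et al. Meta-Weight-Net. NeurIPS, 2019.

[6] A. Shaban, C.-A. Cheng, N. Hatch, B. Boots. Truncated back-propagation for bilevel optimization. AISTATS, 2019.

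[7] K. Ji, M. Liu, Y. Liang, L. Ying. Will bilevel optimizers benefit from loops. NeurIPS, 2022.

[8] Y. Zhou et al. Sharper analysis of single-loop methods for bilevel optimization. arXiv:2607.10263.

[9] E. Suonperä, T. Valkonen. Linearly convergent bilevel optimization with single-step inner methods. arXiv:2205.04862.

[10] K. Ji, Y. Liang. Lower bounds and accelerated algorithms for bilevel optimization. arXiv:2102.03926.

[11] E. Gelphman et al. On the convergence of Jacobian-free backpropagation for optimal control problems with implicit Hamiltonians. arXiv:2602.00921.

[12] P. Vicol et al. On implicit bias in overparameterized bilevel optimization. ICML, 2022.

[13] Y. Yang, B. Gao, Y. Yuan. Bilevel reinforcement learning via the development of hyper-gradient without lower-level convexity. arXiv:2405.19697.

[14] S. Zeng, S. Bhatt, S. Ganesh, A. Koppel. A Hessian-free actor-critic algorithm for bi-level reinforcement learning with applications to LLM fine-tuning. arXiv:2601.16399.

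[15] N. Saxena, M. Gaur, V. Aggarwal. Hypergradient-based bilevel reinforcement learning with improved sample complexity. arXiv:2607.28849.

[16] M. Gaur, N. Saxena, V. Aggarwal. Improved sample complexity analysis for first order bilevel reinforcement learning. arXiv:2611.01500.

[17] J. Hejna, D. Sadigh. Inverse preference learning. NeurIPS, 2023.

[18] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[19] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

[20] B. Shi, S. Du, M. Jordan, W. Su. Understanding the acceleration phenomenon via high-resolution differential equations. Math. Program., 2022.

[21] C. Byrnes, A. Isidori. Asymptotic stabilization of minimum phase nonlinear systems. IEEE Trans. Automat. Control, 1991.

[22] J. Tsitsiklis, B. Van Roy. Feature-based methods for large scale dynamic programming. Machine Learning, 1996.

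[23] M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

[24] J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT, 2016.

[25] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

## A Derivation

By (1), $\hat\theta_k(\psi_k)=\Sigma(x_k+v_k)$ and $\partial_\psi\hat\theta_k=\alpha\Sigma$. Therefore
$$g_k^{\rm meta}=\alpha\nabla f(x_k+v_k)\in N^\perp.\tag{5}$$
The critic update reads
$$x_{k+1}-x_k=\alpha\big(\psi_{k+1}+h(\bar x_k)-\Sigma x_k\big).\tag{6}$$
Substituting $\psi_{k+1}=\psi_k-\beta g_k^{\rm meta}$ gives the first line of (3). Subtracting (6) from the definition of $v_{k+1}$ gives the second.

## B Proofs for Algorithm Convergence

Let $\Pi$ be the orthogonal projection onto $N$, and let $S=\Pi\Sigma|_N$.

**Lemma 1.** *The space $N$ has an orthogonal basis in which $S$ is diagonal, with entries in $[\sigma,1]$. A multiple $|\cdot|$ of the maximum norm in this basis satisfies, for all $x$ and all $n\in N$,*
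$$\|n\|\le|n|\le\chi\|n\|,\qquad\big|S^{-1}\Pi\big(h(x+n)-h(x)\big)\big|\le\gamma|n|.\tag{7}$$
*Exactly one solution of (2) has $\Pi\psi^*=\Pi\psi_0$. It is Lipschitz in $\psi_0$ and has value $L^*$.*

*Proof.* In case (i), $\dim N\le1$ because $\theta\mapsto Q_\theta$ is injective. Take $|\cdot|=\|\cdot\|$. If $N\ne\{0\}$, then $N_0$ is spanned by some $\iota$ with $\varphi^\top\iota\equiv1$. Since $V_{\theta+c\iota}=V_\theta+c$,
$$w(\theta+c\iota)-w(\theta)=\gamma c\,\Sigma^{-1}\mathbb E[\varphi\varphi^\top\iota]=\gamma c\,\iota.$$
Thus $h(x+n)-h(x)=\gamma\Sigma n$, which gives (7).

In case (ii), $\Sigma$ is diagonal, and $N_0$ is spanned by the indicators $\iota_j$ of the connected components of the comparison graph. The vectors $b_j=\Sigma^{-1}\iota_j$ have disjoint supports and nonzero entries in $[1,1/\sigma]$. They therefore diagonalize $S$. The norm
$$\Big|\sum_jc_jb_j\Big|=\|c\|_\infty\Big(\sum_j\|b_j\|^2\Big)^{1/2}$$
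satisfies the first part of (7).

For any vector $a$, the $j$-th coordinate of $S^{-1}\Pi a$ is $b_j^\top a/b_j^\top\mathbf 1$, a weighted average of the entries of $a$. For $n=\sum_jc_jb_j$, the entries of $h(x+n)-h(x)$ have absolute value at most $\gamma\|\Sigma n\|_\infty=\gamma\|c\|_\infty$. This proves the second part.

Every $\theta$ is feasible with $\psi=\theta-w(\theta)$. So the solutions of (2) are given by $x=p^*+n$ and $\psi=\Sigma x-h(x)$, where $p^*$ minimizes $f$ on $N^\perp$ and $n\in N$. The condition $\Pi\psi=\Pi\psi_0$ becomes
$$n=S^{-1}\Pi\big(\psi_0+h(p^*+n)-\Sigma p^*\big).$$
By (7), the right side is a $\gamma$-contraction in $n$. Its fixed point is unique and Lipschitz in $\psi_0$. ∎

The next lemma is stated for a generic function $f$.

**Lemma 2.** *Let $f$ be convex and $\ell$-smooth on a Euclidean space, with minimum $f(0)=0$. Suppose it is $\mu$-strongly convex on $\{f\le2\bar f\}$, where $0<\mu\le\ell$. Let $A$ be symmetric with $\sigma I\preceq A\preceq I$ and $\sigma\ge0$. Assume $\eta\ell\le\frac12$ and $0<\alpha\le q:=\sqrt{\eta\mu}$, and put $\rho=q^2+\alpha\sigma$. Define functions of $(x,v)$ by*
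$$E=f(x)+\frac{\|v\|^2}{2\eta},\quad X=\langle x,v\rangle+\frac\alpha2\langle x,Ax\rangle,\quad W=E+\frac{\rho X}{8\eta},\quad e=\sqrt{\frac{8W}{3\mu}}.$$

*(a) If $f(x)\le\bar f$, then $\|x\|^2+\|v\|^2/q^2\le2E/\mu\le e^2\le4E/\mu$.*

*(b) Suppose $E(x,v)\le\bar f$. Let $u=v-\eta\nabla f(x+v)$, $x^+=x+u$ and $v^+=(I-\alpha A)u+\xi$. Then $f(x+v)\le2E$, $f(x^+)\le E$, $\|u\|\le qe$, and*
$$e(x^+,v^+)\le\Big(1-\frac\rho{36}\Big)e(x,v)+\frac{2\|\xi\|}q.$$

*Proof.* (a) We have $f(x)\ge\mu\|x\|^2/2$, which gives the first inequality. It also gives
$$\frac{|\langle x,v\rangle|}\eta\le\frac Eq,\qquad0\le\frac{\alpha\langle x,Ax\rangle}{2\eta}\le\frac{\alpha E}{q^2}\le\frac Eq.$$
Since $\rho\le2q$, we obtain $\frac34E\le W\le\frac32E$.

(b) Put $y=x+v$ and $g=\nabla f(y)$. By smoothness,
$$f(y)\le f(x)+\frac{\|\nabla f(x)\|^2}{2\ell}+\ell\|v\|^2\le2f(x)+\ell\|v\|^2\le2E.$$
So strong convexity applies between $x$ and $y$. We have
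$$f(x^+)\le f(y)-\tfrac34\eta\|g\|^2,\qquad f(y)\le f(x)+\langle g,v\rangle-\tfrac\mu2\|v\|^2,\tag{8}$$
and $\frac{\|u\|^2}{2\eta}=\frac{\|v\|^2}{2\eta}-\langle g,v\rangle+\frac\eta2\|g\|^2$. Adding these three relations gives
$$E(x^+,u)\le E-\tfrac\mu2\|v\|^2-\tfrac\eta4\|g\|^2\le E-\tfrac\mu4\|u\|^2,$$
where the last step uses $\eta\mu\le\frac12$. This proves $f(x^+)\le E$ and $\|u\|^2\le2\eta E\le q^2e^2$.

Let tildes denote values at $(x^+,(I-\alpha A)u)$. Since $\|(I-\alpha A)u\|^2\le(1-\alpha\sigma)\|u\|^2$,
$$\tilde E\le E-\frac\rho{4\eta}\|u\|^2.\tag{9}$$
Direct expansion gives $\tilde X-X=\|u\|^2-\eta\langle x,g\rangle-\frac\alpha2\langle u,Au\rangle$.

Smooth convexity gives $\langle y,g\rangle\ge f(y)+\|g\|^2/(2\ell)\ge f(y)+\eta\|g\|^2$. Using $x=y-u-\eta g$ and (8),
$$\langle x,g\rangle\ge f(x^+)+\tfrac34\eta\|g\|^2-\langle u,g\rangle\ge f(x^+)-\frac{\|u\|^2}{3\eta}.$$
Hence $\tilde X-X\le\frac43\|u\|^2-\eta f(x^+)\le2\|u\|^2-\eta\tilde E$. Combining this with (9) and part (a),
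$$\tilde W\le W-\frac\rho8\tilde E\le W-\frac\rho{12}\tilde W.$$
Since $(1+t)^{-1/2}\le1-t/3$ on $[0,\frac12]$, we get $\tilde e\le(1-\rho/36)e$.

Finally, $W(x^+,v')=\|v'+\rho x^+/8\|^2/(2\eta)+c$, where $c$ does not depend on $v'$ and is nonnegative by (a). So $e(x^+,\cdot)$ is Lipschitz with constant $\sqrt{4/3}/q\le2/q$, which accounts for $\xi$. ∎

### Proof of Theorems 1 and 2

**Decomposition.** Let $x^*=\Sigma^{-1}\theta^*$. Write
$$x_k-x^*=p_k+n_k,\qquad\bar x_k-x^*=\bar p_k+\bar n_k,$$
with $p_k,\bar p_k\in N^\perp$ and $n_k,\bar n_k\in N$. Let $v_k'=(I-\Pi)v_k$.

Project (3) onto $N^\perp$. The pair $(p_k,v_k')$ follows the recursion of Lemma 2 for the function $p\mapsto f(x^*+p)$, with $A=(I-\Pi)\Sigma|_{N^\perp}$, $\bar f=\ell R^2$ and
$$\|\xi_k\|\le\alpha\big(\|n_{k+1}-n_k\|+\Lambda\|\bar x_{k+1}-\bar x_k\|\big).\tag{10}$$
The step-size conditions of the lemma hold by (4), because $\beta_*\ge1$ implies
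$$q/\alpha=\sqrt{\mu\beta}\ge\sqrt{C_0}\ge864\Lambda H.\tag{11}$$
Write $E_k$ and $e_k$ for the values at $(p_k,v_k')$.

By (5), $\Pi\psi_k=\Pi\psi^*$ for all $k$. Projecting (6) onto $N$ therefore gives
$$n_{k+1}=(I-\alpha S)n_k+\alpha St_k,\qquad t_k=S^{-1}\Pi\big(h(\bar x_k)-h(x^*)-\Sigma p_k\big).\tag{12}$$

**Induction hypothesis.** Put $m_k=\sqrt{2\kappa}\,R\lambda^k$ and $\zeta=(1-(1-\gamma)/72)^{-1}\le72/71$. We will use
$$\gamma\zeta^2\le1-\tfrac{1-\gamma}2,\qquad1-t+t/\zeta\le\lambda\quad\text{for }t\in[\alpha\sigma,1].\tag{13}$$
We claim that for all $k$:

- (I1) $f(x_k)\le\ell R^2$ and $e_k\le m_k$;
- (I2) $|n_k|\le Hm_k$;
- (I3) $\|\bar p_k\|\le\zeta m_k$ and $|\bar n_k|\le\zeta Hm_k$;
- (I4) $\omega\|x_k-\bar x_k\|\le2\zeta qm_k$.

At $k=0$, smoothness gives $f(x_0)\le\ell\|p_0\|^2/2\le \ell R^2$. Lemma 2(a) then gives
$$e_0^2\le2\kappa\|p_0\|^2+2\|v_0\|^2/q^2\le2\kappa R^2.$$
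The other claims follow from the definition of $R$, together with $H\ge\chi$ and $\alpha\le q$.

Now assume the claims at $k$. Then $E_k\le\mu m_k^2/2\le\ell R^2$, so Lemma 2 applies. In particular, $\|p_k\|\le m_k$ and $\|p_{k+1}-p_k\|\le qm_k$.

**Directions not seen by the preferences.** By (7), (13) and the definition of $H$,
$$|t_k|\le\gamma|\bar n_k|+\frac\chi\sigma\big(\Lambda\|\bar p_k\|+\|p_k\|\big)\le\Big(\gamma\zeta+\frac38(1-\gamma)\Big)Hm_k\le\frac{Hm_k}\zeta.$$
Applying (13) to each coordinate of (12) proves (I2) at $k+1$. We also obtain
$$\|n_{k+1}-n_k\|\le2\alpha Hm_k\le qm_k,\qquad\|x_{k+1}-x_k\|\le2qm_k.\tag{14}$$

**Motion of the target.** We have
$$x_{k+1}-\bar x_{k+1}=(1-\omega)\big[(x_k-\bar x_k)+(x_{k+1}-x_k)\big].$$
Together with (13) and (14), this proves (I4) at $k+1$.

Next, $\bar x_{k+1}-\bar x_k=\omega[(x_k-\bar x_k)+(x_{k+1}-x_k)]$. By (I4), its norm is at most $6qm_k$. By (I1)–(I3), its norm is also at most
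$$\omega\big[(1+\zeta)(1+H)+2\big]m_k\le4H\omega m_k.$$
Since $\alpha\le\omega$, inequalities (10) and (14) now give
$$\|\xi_k\|\le\alpha\Lambda\min\{7q,\ 6H\omega\}\,m_k.$$

**Absorbing the perturbation.** If $\beta_*=1/\alpha$, then $q^2\ge C_0\alpha\ge1008\Lambda\alpha$, and so
$$2\|\xi_k\|/q\le14\alpha\Lambda m_k\le q^2m_k/72.$$
Otherwise $q\ge\sqrt{C_0}\,\omega$, and so
$$2\|\xi_k\|/q\le12\alpha\Lambda Hm_k/\sqrt{C_0}=\alpha\sigma m_k/72.$$
In both cases Lemma 2(b) gives $e_{k+1}\le(1-\rho/72)m_k\le m_{k+1}$ and $f(x_{k+1})\le\ell R^2$. This is (I1) at $k+1$. Finally, (I3) at $k+1$ follows from the target update and (13) with $t=\omega$. The induction is complete.

**Conclusion.** We have $f(x_k)\le E_k\le\ell R^2\lambda^{2k}$ and
$$\|\nabla f(x_k+v_k)\|^2\le2\ell f(x_k+v_k)\le4\ell E_k.$$
With (5), these are the bounds of Theorem 1. The stated special choice has $\beta_*=1$ and satisfies (4) with equality on both sides.

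For Theorem 2, both $\|x_k-x^*\|$ and $\|\bar x_k-x^*\|$ are at most $2Hm_k$. The vector
$$\psi_k-\psi^*=v_k/\alpha+\Sigma(x_k-x^*)-\big(h(\bar x_k)-h(x^*)\big)$$
lies in $N^\perp$. Projecting onto $N^\perp$ bounds its norm by $(q/\alpha+4\Lambda H)m_k$. By (11),
$$\|z_k-z^*\|\le(q/\alpha+8\Lambda H)m_k\le2\sqrt{\mu\beta}\,m_k\le3\sqrt{\ell\beta}\,R\lambda^k.$$
The inner gradient equals $\Sigma(x_k-x_{k+1})/\alpha$, so (14) gives the same bound for it. ∎

### Stability under errors

Let $\mathcal Z$ be the set of triples $(\theta,\psi,\theta)$ such that $(\theta,\psi)$ solves (2). Every point of $\mathcal Z$ is fixed by $\mathcal F$.

**Lemma 3.** *Assume the hypotheses of Theorem 1 and fix $\lambda_1\in(\lambda,1)$. There are $\varepsilon_0,C>0$ such that the following holds for every $T$. If a sequence starts at $z_0$ and satisfies*
$$\|z_{k+1}-\mathcal F(z_k)\|\le\varepsilon_0\lambda_1^k\tag{15}$$
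*for $k<T$, then $\operatorname{dist}(z_k,\mathcal Z)\le C\lambda_1^k$ and $\|z_k\|\le C$ for $k\le T$. If (15) holds for all $k$, the sequence converges linearly to a point of $\mathcal Z$.*

*Proof.* By Lemma 1, the function $\mathcal R$ vanishes on $\mathcal Z$ and is Lipschitz, with some constant $C_1$. Theorem 2 applies to any $z$ with $\mathcal R(z)\le R$, with the same $\mu$ and with $\mathcal R(z)$ in place of $R$. Hence, for such $z$ and some constant $C_2$,
$$\mathcal R(\mathcal F^kz)\le C_1\operatorname{dist}(\mathcal F^kz,\mathcal Z)\le C_2\lambda^k\mathcal R(z).$$

Choose an integer $b\ge1$ with $C_2\lambda^b\le\lambda_1^b/2$. The map $\mathcal F$ is globally Lipschitz. So during the $b$ steps after time $jb$, the sequence stays within $C_3\varepsilon_0\lambda_1^{jb}$ of the exact orbit of $z_{jb}$, for some constant $C_3$.

Take $\varepsilon_0=R\lambda_1^b/(2C_1C_3)$. Induction on $j$ gives $\mathcal R(z_{jb})\le R\lambda_1^{jb}$. Comparing with the exact orbit inside each block gives $\operatorname{dist}(z_k,\mathcal Z)=O(\lambda_1^k)$. Since $\mathcal F$ is Lipschitz and fixes the closed set $\mathcal Z$, we also have $\|z_{k+1}-z_k\|=O(\lambda_1^k)$. Summing these increments proves the remaining claims. ∎

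### Proof of Theorem 3

**(a)** Let $G=\nabla_\theta J_Q$ and $M=(BB^\top)^{1/2}$. Define
$$x=M^{-1}(\theta-\theta^*),\qquad\bar x=M^{-1}(\bar\theta-\theta^*),\qquad v=-\alpha M^{-1}G(z).$$
Let $\phi$ be the projection of $\psi-\psi^*$ onto $\ker B$. Since $\partial_\psi G=-B$ at the solution, $\mathbf x=(x,v,\bar x)$ and $\phi$ form local $C^1$ coordinates.

The iteration is $C^1$ and fixes every point with $\mathbf x=0$. Therefore
$$\mathbf x^+=\mathsf A\mathbf x+o(1)\|\mathbf x\|,\qquad\phi^+-\phi=O(\|\mathbf x\|),$$
where $\mathsf A$ is a fixed matrix and $o(1)\to0$ as $z\to z^*$.

Linearizing the updates as in Appendix A shows that $\mathsf A$ acts by the target update and the recursion of Lemma 2. The data for that lemma are $f(x)=\frac12x^\top M\nabla^2L(\theta^*)Mx$, $A=0$, $\sigma=0$, $\bar f=\infty$, and
$$\|\xi\|\le\alpha\Lambda'\big(\|x^+-x\|+\|\bar x^+-\bar x\|\big).$$
Here $\Lambda'\ge1$ bounds the norms of $M^{-1}(\partial_\theta G)M$ and $M^{-1}(\partial_{\bar\theta}G)M$ at the solution.

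Let $\mu$ and $\ell$ be the extreme eigenvalues of $\nabla^2f$. Take $C=306\Lambda'/\mu$ and $c=1/(2\ell)$, so that $q^2\ge306\Lambda'\alpha$ and $\eta\ell\le\frac12$. For an orbit of $\mathsf A$, let $m_k=m_0(1-\alpha/2)^k$. Choose $m_0$ so that
$$e_k\le m_k,\qquad\omega\|x_k-\bar x_k\|\le2qm_k$$
hold at $k=0$. If they hold at $k$, then $\|x_{k+1}-x_k\|\le qm_k$ and $\|\bar x_{k+1}-\bar x_k\|\le3qm_k$. Hence
$$e_{k+1}\le\big(1-q^2/36+8\alpha\Lambda'\big)m_k\le m_{k+1},\qquad\omega\|x_{k+1}-\bar x_{k+1}\|\le(2-\omega)qm_k\le2qm_{k+1}.$$

So every orbit of $\mathsf A$ tends to zero, and $\mathsf A$ is a contraction in some norm. In that norm, $\mathbf x$ contracts under the nonlinear iteration near $z^*$. The total movement of $\phi$ is $O(\|\mathbf x_0\|)$, so an orbit that starts sufficiently near $z^*$ remains in this neighborhood and converges linearly.

**(b)** We use the standard lazy-training comparison [25]. View network outputs as vectors in $\mathbb R^d$, and put
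$$z_k=\big(K^{-1/2}Q_{\theta_k},\ K^{-1/2}\hat r_{\psi_k},\ K^{-1/2}Q_{\bar\theta_k}\big).$$
We prove (15) by induction. All implied constants are independent of $k$, $R_0$, $\varepsilon\le1$ and the network sizes.

Let $D$ be the diagonal matrix of replay probabilities, and let $\varrho$ be the vector of expected Bellman residuals. Write $J_1(\theta)$ and $J_2(\psi)$ for the network Jacobians. A pseudo step or critic step has the form $\alpha J_1(\theta)^\top D\varrho$. The reward step is
$$-\alpha\beta\,J_2(\psi)^\top D\,J_1(\theta)J_1(\hat\theta)^\top\nabla_QL(Q_{\hat\theta}).$$
Both $\varrho$ and $\nabla_QL$ are Lipschitz in the outputs. Both vanish on $\mathcal Z$, because $K$ and $D$ are invertible.

Suppose (15) holds before time $k$. By Lemma 3 and these formulas, the pseudo step, reward step and critic step at each time $j\le k$ have length at most $C'\lambda_1^j$. Taking $R_0=2C'/(1-\lambda_1)$ keeps all parameters in the prescribed balls. Since $1-\omega<\lambda_1$, we also have
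$$\|\theta_{k+1}-\bar\theta_k\|\le\sum_{j\le k}(1-\omega)^{k-j}C'\lambda_1^j=O(\lambda_1^k).$$

A parameter displacement $a$ changes the corresponding output by $J_ia$, up to an error $\varepsilon\|a\|$. Replacing every Jacobian by $J_i$ gives exactly the linear iteration $\mathcal F$. Thus $\|z_{k+1}-\mathcal F(z_k)\|=O(\varepsilon\lambda_1^k)$, which implies (15) for small $\varepsilon$.

Lemma 3 gives linear convergence to $\mathcal Z$. The features $K^{1/2}$ span all functions on $\mathcal S\times\mathcal A$, so the limit solves the tabular problem.

**(c)** Suppose (15) holds before time $k$, so that $\|z_k\|\le C$ by Lemma 3. The sampled iteration replaces $\Sigma$, $\mathbb E[\varphi V_{\bar\theta_k}(s')]$ and $\nabla L(\hat\theta_k)$ by averages of uniformly bounded variables. For the last average, condition first on the transition batch, which determines $\hat\theta_k$.

The error $\|z_{k+1}-\mathcal F(z_k)\|$ is at most a constant times the sum of the three sampling errors. By Hoeffding's inequality, the stated batch size, with a large enough constant, makes (15) fail with conditional probability at most $\delta/(k+2)^2$. A union bound, Lemma 3 and the smoothness of $L$ give the claim. The batch sizes grow geometrically, so their sum up to accuracy $\epsilon$ is $\tilde O(1/\epsilon)$. ∎

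## C Proofs for the Lower Bounds

### Proof of Theorem 4

We first show that the Jacobian at $z^*=0$ has an eigenvalue of modulus greater than one.

**Small reward step.** Put $U=\alpha/\eta$ and $\nu=(1-\omega)/\omega$. The condition $\beta\le\beta_*/4$ means that $U\ge4$ and $\eta\le\omega^2/4$.

Let $\mathsf C=(I-\eta\mathsf H)^{-1}-I$. Its eigenvectors are $(1,1)$ and $(1,-1)$, and the corresponding eigenvalues satisfy
$$1/c_1=6/\eta-1,\qquad1/c_2=2/\eta-1.$$

We look for a solution of the linearization of (3) of the form $x_k=(\frac t{t-1})^kx$ and $\bar x_k=\frac t{t+\nu}x_k$, with $t\in\mathbb C\setminus\{0,1,-\nu\}$. This satisfies the target update, and (3) reduces to
$$\Big[\mathsf C+\frac{\alpha t+1-\alpha}{t^2}I-\frac{\alpha(t-1)}{t(t+\nu)}\mathsf W\Big]x=0.$$
Since $\mathsf C_{21}=(c_1-c_2)/2$, multiplying the determinant by $t^4(t+\nu)/(c_1c_2)$ gives
$$P(t)=(t+\nu)P_1(t)P_2(t)-16Ut^3(t-1),\qquad P_i(t)=t^2+\frac{\alpha t+1-\alpha}{c_i}.$$
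We have $P(1)>0$. Also, $|t/(t-1)|>1$ exactly when $\operatorname{Re}t>\frac12$. It therefore suffices to find a root with real part above $\frac12$. The five roots sum to $8U+2\alpha-\nu$.

If $\nu\le7U$, this sum exceeds $4$, so such a root exists.

If $\nu>7U$, then $1/\omega>7\alpha/\eta\ge28\alpha/\omega^2$, so $\alpha/\omega<1/28$. At $t=U-\nu<0$ we have $|t|+1\le1/\omega$, and hence $\alpha t+1-\alpha\ge\frac12$. It follows that
$$P(U-\nu)\ge U\Big(\frac5{4\eta^2}-\frac{16}{\omega^4}\Big)>0,\qquad P(-\nu)=-16U\nu^3(\nu+1)<0.$$
So one real root is smaller than $U-\nu$. The other four sum to more than $7U\ge28$, and one of them has real part above $\frac12$.

**Large reward step.** In the coordinates $(x,v,\bar x)$, the $6\times6$ Jacobian has trace
$$(2-\alpha)\big(2-\tfrac23\eta\big)+\tfrac43\alpha\omega\eta+2(1-\omega).$$
For $\alpha\le\frac12$ and $\eta\ge34$, this is at most $5-\eta/3<-6$. So some eigenvalue has modulus greater than one.

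**Almost every initialization.** We argue as in [24]. The Jacobian determinant of the iteration is
$$\pm(1-\alpha)^2(1-\omega)^2\det\big(I-\eta\nabla^2f(x+v)\big).$$
It is real-analytic, and it is nonzero at the origin because $\eta\notin\{2,6\}$. Hence it is nonzero almost everywhere, and preimages of null sets are null.

We use the center-stable manifold theorem [23, Theorem III.7] in the following form. Suppose a $C^1$ local diffeomorphism has a fixed point at which its Jacobian has an eigenvalue of modulus greater than one. Then the points whose forward orbits stay in some fixed neighborhood of that point lie in a $C^1$ submanifold of positive codimension.

Every orbit converging to $0$ eventually enters this submanifold. The initial points of such orbits therefore form a null set.

Finally, $L(\theta_k)\to L^*$ implies $x_k\to0$. The condition $g_k^{\rm meta}\to0$ also implies $x_k\to0$, by (3), (5) and the fact that $\nabla f$ is bounded away from zero outside any neighborhood of $0$. Once $x_k\to0$, the target update and (3) give $\bar x_k\to0$ and $v_k\to0$. Either form of convergence thus forces $z_k\to0$. ∎

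### Proof of Theorem 5

We realize Nesterov's chain construction [18] by comparisons. Put
$$r=\frac{\sqrt{\kappa_0}-1}{\sqrt{\kappa_0}+1},\qquad m=\frac{(1-r)^2}r,\qquad d=2T.$$
Use one action and states $s_0,\dots,s_d$. Let $\varphi(s_0)=0$, and let $\varphi(s_i)$ be $\sqrt d$ times the $i$-th unit vector. Replay is uniform on $s_1,\dots,s_d$, so $\Sigma=I$.

Before normalization, give weight $1$ to each comparison $(s_i,s_{i+1})$ with $1\le i<d$. Give weight $m$ to each comparison $(s_i,s_0)$, and an additional weight $1-r$ to $(s_d,s_0)$. All mean labels are $\frac12$, except that $(s_1,s_0)$ has mean label $\frac12+\varepsilon$.

Up to a common positive factor, $\nabla^2L(0)$ is tridiagonal, with off-diagonal entries $-1$ and diagonal
$$(1+m,\ 2+m,\ \dots,\ 2+m,\ 2+m-r).$$
Its spectrum lies in $[m,m+4]$, and $(m+4)/m=\kappa_0$. Since $2+m=r+1/r$, this matrix maps $a=(r,r^2,\dots,r^d)$ to $(1-r,0,\dots,0)$.

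The label perturbation adds a linear term in the first coordinate. By the implicit function theorem, $\theta^*\to0$ and $\theta^*/\|\theta^*\|\to a/\|a\|$ as $\varepsilon\downarrow0$.

Logistic curvature is largest at zero, so we may take $\ell=\|\nabla^2L(0)\|$. With $R=\|\theta^*\|$, the sublevel set defining $\mu$ shrinks to $\{0\}$. Thus $\kappa\le2\kappa_0$ for small $\varepsilon$.

If $\theta$ is supported on the first $k$ coordinates, then $\nabla L(\theta)$ is supported on the first $k+1$. So $\theta_T$ vanishes beyond coordinate $T$. As $\varepsilon\downarrow0$, the fraction of $\|\theta^*\|^2$ carried by those later coordinates tends to
$$\frac{r^{2T}}{1+r^{2T}}>\frac{r^{2T}}2.$$
Any sufficiently small $\varepsilon>0$ therefore gives the required instance. ∎
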